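# The exact rank threshold for synchronization of orthogonal matrices over directed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the local minima of the cost function that Thunberg, Bernard and Goncalves introduced for synchronizing $d\times d$ orthogonal matrices over directed graphs. The unknowns are relaxed to $d\times p$ matrices with orthonormal rows. For consistent data, we prove that the relaxation is free of spurious local minima on all quasi-strongly connected graphs if and only if
$$p\;\ge\; d+(6d+10)\left(\frac{1+\sqrt{d+1}}{2+\sqrt{d+1}}\right)^{2}.$$
The least such rank is $9$, $14$ and $19$ for $d=1,2,3$, and it is asymptotic to $7d$. For the usual least-squares cost, the corresponding rank is $d+2$. Below the threshold, spurious minima occur even on unweighted acyclic graphs. Strictly above it, and for arbitrary orthogonal data, the cost of every second-order critical point is at most a constant times the optimal value of the unrelaxed problem. The constant is independent of the graph.

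## 1 Introduction

This paper determines how far the rank must be relaxed to remove the spurious local minima from a synchronization problem over directed graphs. Each edge $(i,j)$ carries an orthogonal matrix $R_{ij}$ and a weight $a_{ij}>0$. One seeks orthogonal matrices $Y_i$ with $Y_i\approx R_{ij}Y_j$. Two cost functions appear in [1]:
$$f_1=\frac12\sum_i\sum_{j\in\mathcal N_i}a_{ij}\|R_{ij}Y_j-Y_i\|^2,\qquad f_2=\frac12\sum_i\Big\|\sum_{j\in\mathcal N_i}a_{ij}(R_{ij}Y_j-Y_i)\Big\|^2 .$$
The first is the usual least-squares cost. The second is the squared residual of the directed connection Laplacian, and it was proposed for graphs that may be asymmetric. In $f_2$, the errors on the edges leaving a node are added before they are squared. Proposition 19 in [1] shows that orthogonality prevents these errors from cancelling, so the two costs have the same zeros. We ask whether this rigidity also controls the local minima of $f_2$.

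The standard remedy for spurious local minima is the Burer–Monteiro relaxation [2], in which each $Y_i$ becomes a $d\times p$ matrix with orthonormal rows. For $f_1$ and consistent data, its effect is well understood. Markdahl, Thunberg and Goncalves found ranks that suffice on all connected graphs [3, 4], and McRae and Boumal proved that the exact condition is $p\ge d+2$ [5]. These results need every coupling to be attractive. They do not cover $f_2$, whose expansion contains a repulsive term for each pair of neighbors of a common node.

Results that allow couplings of both signs do not give a rank independent of the graph. The theory for generic costs needs a rank that grows with the number of nodes $n$ [6]. The criteria of Ling [7, 8], Rakoto Endor and Waldspurger [9], and McRae [10] need a rank at least proportional to a condition number. For $f_2$, this number is of order $n^4$ already on a symmetric cycle. The inequality of Mei et al. [11] holds at fixed rank, but its error is additive and does not vanish for consistent data.

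The main contribution of this work is the exact threshold for $f_2$, in every dimension $d$ (Proposition 2). A rank independent of the graph does exist, but no fixed number of extra columns works for all $d$. We also treat inconsistent data (Propositions 5 and 6).

Several of the tools come from earlier work. Averaging a second variation over projected constant vector fields is classical for harmonic maps [12], and it is the method of [3, 4]. The family of random directions used here was considered by Ling [8], and it contains the direction of [5]. Inequality (8) below is the two-party case of Rains's shadow inequalities [13]; see also [14]. Highly symmetric configurations serve as counterexamples in [8, 9], where the cost matrix can be chosen freely. The new ingredients are a sharp inequality at a single node (Lemma 4) and a construction that turns its two extremal cases into directed graphs.

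Section 2 fixes notation, and Section 3 states the problem and the main result. Sections 4 and 5 treat the ranks above and below the threshold. Section 6 concludes.

## 2 Preliminaries

### 2.1 Directed graphs

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $\mathcal V=\{1,\dots,n\}$, $n\ge2$, with positive edge weights $a_{ij}$. Write $\mathcal N_i=\{j:(i,j)\in\mathcal E\}$. The graph is *connected* if its underlying undirected graph is connected. It is *quasi-strongly connected* (QSC) if some node can be reached from every other node along a directed path.

### 2.2 Transitive consistency and Stiefel manifolds

A collection $\{R_{ij}\}_{(i,j)\in\mathcal E}$ in $O(d)$ is *transitively consistent*, or just *consistent*, if $R_{ij}=R_i^TR_j$ for some $R_i\in O(d)$.

The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Frobenius inner product and norm, and $\|\cdot\|_2$ is the spectral norm. For $p\ge d$, the Stiefel manifold and its tangent spaces are
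$$\mathcal M=\{X\in\mathbb R^{d\times p}:XX^T=I_d\},\qquad T_X=\{\xi\in\mathbb R^{d\times p}:\xi X^T+X\xi^T=0\}.$$
We will use two quadratic maps on $\mathbb R^{d\times p}$:
$$P(X)=X^TX,\qquad K(X)=\operatorname{vec}(X)\operatorname{vec}(X)^T .$$

## 3 Problem formulation

Stack $Y_1,\dots,Y_n\in\mathbb R^{d\times p}$ into $Y\in\mathbb R^{nd\times p}$. The matrix $L_{\rm dir}\in\mathbb R^{nd\times nd}$ of [1] acts by
$$(L_{\rm dir}Y)_i=\sum_{j\in\mathcal N_i}a_{ij}(Y_i-R_{ij}Y_j).$$
We study the problem
$$(P_3^p)\qquad \text{minimize } f_2(Y)=\tfrac12\|L_{\rm dir}Y\|^2\quad\text{subject to } Y\in\mathcal M^n .$$
For $p=d$ and $Y_i=R_i^T$, this is problem $(P_3)$ of [1]. We denote the optimal value of $(P_3)$ by $f_2^*$.

**Definition 1.** For $Y\in\mathcal M^n$, let $\Lambda_i$ be the symmetric part of $(L_{\rm dir}^TL_{\rm dir}Y)_iY_i^T$, and let
$$S=L_{\rm dir}^TL_{\rm dir}-\operatorname{diag}(\Lambda_1,\dots,\Lambda_n).$$
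The point $Y$ is *second-order critical* if $SY=0$ and $\langle\xi,S\xi\rangle\ge0$ whenever $\xi_i\in T_{Y_i}$ for all $i$.

These conditions say that the Riemannian gradient vanishes and the Riemannian Hessian is positive semidefinite. Every local minimizer satisfies them. A local minimizer is *spurious* if it is not global.

Define
$$\alpha_*=\frac1{2+\sqrt{d+1}},\qquad \beta_*=1-\alpha_*,\qquad \theta(d)=d+(6d+10)\beta_*^2 .$$

**Proposition 2 (main result).** *Let $p\ge d\ge1$.*

1. *Suppose $p\ge\theta(d)$. For every connected directed graph, all positive weights and all consistent data, every second-order critical point of $(P_3^p)$ satisfies $Y_i=R_i^TV$ for all $i$ and some $V\in\mathcal M$. In particular, it is a global minimizer.*
2. *Suppose $p<\theta(d)$. There is an acyclic QSC graph with out-degrees at most $2d$ such that $(P_3^p)$, with $a_{ij}=1$ and $R_{ij}=I_d$ on all edges, has a spurious local minimizer.*

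One has $\theta(d)=7d-12\sqrt d+O(1)$. The first values of the least sufficient rank are as follows.

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $f_1$, from [5] | 3 | 4 | 5 | 6 | 7 | 8 |
| $f_2$, from Proposition 2 | 9 | 14 | 19 | 24 | 30 | 35 |

For any $R_1,\dots,R_n\in O(d)$, the substitution
$$Y_i\mapsto R_iY_i,\qquad R_{ij}\mapsto R_iR_{ij}R_j^T \tag{1}$$
preserves the cost and second-order criticality. Consistent data can therefore be reduced to $R_{ij}=I_d$.

## 4 Ranks at or above the threshold

### 4.1 The directions

For $\alpha,\beta\in\mathbb R$, $X\in\mathcal M$ and $\Gamma\in\mathbb R^{d\times p}$, let
$$\Phi_X(\Gamma)=\Phi^{\alpha,\beta}_X(\Gamma)=(\alpha+\beta)\Gamma-\alpha\,\Gamma X^TX-\beta\,X\Gamma^TX .$$
The linear map $\Phi_X$ is self-adjoint, and $\Phi_X^{1/2,1/2}$ is the orthogonal projection onto $T_X$. Put
$$m(\alpha,\beta)=(p-d)(\alpha+\beta)^2+2(d-1)\beta^2 .$$
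The symbol $\mathbb E_\Gamma$ denotes expectation when $\Gamma$ has independent standard Gaussian entries.

**Lemma 3.** *The matrix $\Phi_X(\Gamma)$ belongs to $T_X$, and*
$$\mathbb E_\Gamma\,\Phi_X(\Gamma)\Phi_X(\Gamma)^T=m(\alpha,\beta)I_d. \tag{2}$$
*If $X_j\in\mathcal M$ and the real numbers $c_j$ sum to zero, then*
$$\mathbb E_\Gamma\Big\|\sum_jc_j\Phi_{X_j}(\Gamma)\Big\|^2=(d\alpha^2+2\alpha\beta)\Big\|\sum_jc_jP(X_j)\Big\|^2+\beta^2\Big\|\sum_jc_jK(X_j)\Big\|^2. \tag{3}$$

*Proof:* Write
$$\Phi_X(\Gamma)=(\alpha+\beta)\Gamma(I_p-X^TX)+\beta(\Gamma X^T-X\Gamma^T)X.$$
Both terms are tangent, and their row spaces are orthogonal. Since $\Gamma X^T$ is a standard Gaussian $d\times d$ matrix, (2) follows.

For (3), let $N=\sum_jc_jP(X_j)$. The sum on the left equals $-\alpha\Gamma N-\beta\sum_jc_jX_j\Gamma^TX_j$. Expand its squared norm and use
$$\mathbb E_\Gamma\|\Gamma N\|^2=d\|N\|^2,\qquad \mathbb E_\Gamma\langle\Gamma N,X_j\Gamma^TX_j\rangle=\langle N,P(X_j)\rangle,$$
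$$\mathbb E_\Gamma\langle X_j\Gamma^TX_j,X_k\Gamma^TX_k\rangle=\langle X_j,X_k\rangle^2=\langle K(X_j),K(X_k)\rangle.\qquad\blacksquare$$

In the rest of this section we take $(\alpha,\beta)=(\alpha_*,\beta_*)$. Since $\beta_*/\alpha_*=1+\sqrt{d+1}$, this makes the two coefficients in (3) equal. With $m_*=m(\alpha_*,\beta_*)$ and $\mu=8(d+1)\beta_*^2$, we have
$$d\alpha_*^2+2\alpha_*\beta_*=\beta_*^2,\qquad m_*-\mu=p-\theta(d). \tag{4}$$

Let $Y$ be second-order critical, and put $\xi_i=\Phi_{Y_i}(\Gamma)$ with the same $\Gamma$ at all nodes. Average $\langle\xi,S\xi\rangle\ge0$ over $\Gamma$. By (2) and the identity $\sum_i\operatorname{tr}\Lambda_i=\|L_{\rm dir}Y\|^2$,
$$m_*\|L_{\rm dir}Y\|^2\le\mathbb E_\Gamma\|L_{\rm dir}\xi\|^2. \tag{5}$$

### 4.2 Analysis

#### 4.2.1 A property of the rows of $L_{\rm dir}$

The next lemma bounds the right-hand side of (5) one node at a time. Its starting point, identity (7), is the orthogonality relation behind Proposition 19 in [1].

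**Lemma 4.** *Let $X,X_1,\dots,X_r\in\mathcal M$ and $a_1,\dots,a_r>0$. Then*
$$\Big\|\sum_ja_j\big(P(X_j)-P(X)\big)\Big\|^2+\Big\|\sum_ja_j\big(K(X_j)-K(X)\big)\Big\|^2\le8(d+1)\Big\|\sum_ja_j(X_j-X)\Big\|^2. \tag{6}$$
*The inequality is strict unless $X_j=X$ for all $j$.*

*Proof:* Let $\Delta_j=X_j-X$, $G=\sum_ja_j\Delta_j$ and $t=\sum_ja_j\|\Delta_j\|^2$. Define
$$B_1=\sum_ja_j\Delta_j\Delta_j^T,\qquad B_2=\sum_ja_jP(\Delta_j),\qquad B_3=\sum_ja_jK(\Delta_j).$$
From $X_jX_j^T=XX^T$ we get
$$B_1=-(GX^T+XG^T). \tag{7}$$
Hence $\|B_1\|\le2\|G\|$ and $\langle G,X\rangle=-t/2$.

For all $U,V\in\mathbb R^{d\times p}$,
$$\langle U^TU,V^TV\rangle+\langle U,V\rangle^2\le\langle UU^T,VV^T\rangle+\|U\|^2\|V\|^2. \tag{8}$$
To see this, consider the tensor $T=U\otimes V$. Let $\pi_1$ exchange its two row indices, and let $\pi_2$ exchange its two column indices. These are commuting orthogonal involutions, so $\langle T,(1+\pi_1)(1-\pi_2)T\rangle\ge0$. Expanding gives (8).

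Apply (8) to $(\Delta_j,\Delta_k)$ and sum with weights $a_ja_k$:
$$\|B_2\|^2+\|B_3\|^2\le\|B_1\|^2+t^2\le4\|G\|^2+t^2. \tag{9}$$

Introduce the positive semidefinite bilinear form
$$[U,V]=\sum_ja_j\Big(\langle U\Delta_j^T,V\Delta_j^T\rangle+\langle U,\Delta_j\rangle\langle V,\Delta_j\rangle\Big).$$
It satisfies $[U,U]\le2t\|U\|^2$. With $g=\operatorname{vec}(G)$ and $x=\operatorname{vec}(X)$, the two sums on the left of (6) are
$$G^TX+X^TG+B_2\qquad\text{and}\qquad gx^T+xg^T+B_3.$$
We have $\|G^TX+X^TG\|^2\le4\|G\|^2$ and $\|gx^T+xg^T\|^2=2d\|G\|^2+t^2/2$. The cross terms with $B_2$ and $B_3$ add up to $4[G,X]$. By (9), the left-hand side of (6) is therefore at most
$$(2d+8)\|G\|^2+\tfrac32t^2+4[G,X]. \tag{10}$$

Write $G=G'-\frac t{2d}X$, so that $\langle G',X\rangle=0$, and let $\nu=[X,X]$. Then
$$\tfrac32t^2=6d\big(\|G\|^2-\|G'\|^2\big),\qquad [G,X]\le\sqrt{2t\nu}\,\|G'\|-\frac{t\nu}{2d},$$
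where the second relation uses the Cauchy–Schwarz inequality for $[\cdot,\cdot]$. Thus (10) is at most
$$8(d+1)\|G\|^2-6d\|G'\|^2+4\sqrt{2t\nu}\,\|G'\|-\frac{2t\nu}{d}\;\le\;8(d+1)\|G\|^2-\frac{2t\nu}{3d}.$$
The last step maximizes over $\|G'\|$. Finally, $\nu\ge\sum_ja_j\langle X,\Delta_j\rangle^2=\frac14\sum_ja_j\|\Delta_j\|^4$. So $t\nu>0$ unless all $\Delta_j$ vanish. $\blacksquare$

Combining (3), (4) and (6) gives
$$\mathbb E_\Gamma\Big\|\sum_ja_j(\Phi_{X_j}-\Phi_X)(\Gamma)\Big\|^2\le\mu\,\Big\|\sum_ja_j(X_j-X)\Big\|^2, \tag{11}$$
with strict inequality unless all $X_j$ equal $X$.

#### 4.2.2 Landscape analysis

*Proof of Proposition 2, part 1:* By (1), assume $R_{ij}=I_d$. Let $Y$ be second-order critical, and suppose $Y_i\ne Y_j$ for some edge $(i,j)$. Summing (11) over the nodes gives
$$\mathbb E_\Gamma\|L_{\rm dir}\xi\|^2<\mu\|L_{\rm dir}Y\|^2.$$
Since $\mu\le m_*$ by (4), this contradicts (5). Hence $Y_i=Y_j$ on every edge, and by connectivity all the $Y_i$ are equal. $\blacksquare$

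We now drop the assumption of consistency. For $p>\theta(d)$, define
$$\kappa=\sqrt{m_*}-\sqrt\mu>0,\qquad c(d,p)=\left(\frac{4d}\kappa+\frac{m_*^{1/4}}{\kappa^{1/2}}\right)^4 .$$
For fixed $d$, the constant $c(d,p)$ tends to $1$ as $p\to\infty$.

**Proposition 5.** *Let $p>\theta(d)$. For every weighted directed graph and all $R_{ij}\in O(d)$, every second-order critical point $Y$ of $(P_3^p)$ satisfies*
$$f_2(Y)\le c(d,p)\,f_2^*.$$

*Proof:* By (1), assume that $(I_d,\dots,I_d)$ solves $(P_3)$. Put
$$Z_{ij}=R_{ij}-I_d,\quad X_{ij}=R_{ij}Y_j,\quad \Delta_{ij}=X_{ij}-Y_i,$$
$$F_i=\sum_ja_{ij}Z_{ij},\qquad G_i=\sum_ja_{ij}\Delta_{ij}.$$
Then $\sum_i\|F_i\|^2=2f_2^*$ and $\sum_i\|G_i\|^2=2f_2(Y)$. Taking traces as in (7) gives
$$\sum_ja_{ij}\|Z_{ij}\|^2\le2\sqrt d\,\|F_i\|,\qquad \sum_ja_{ij}\|\Delta_{ij}\|^2\le2\sqrt d\,\|G_i\|. \tag{12}$$

For $R\in O(d)$ one has $R\,\Phi_X(\Gamma)=\Phi_{RX}(R\Gamma)$. Hence
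$$-(L_{\rm dir}\xi)_i=\sum_ja_{ij}(\Phi_{X_{ij}}-\Phi_{Y_i})(\Gamma)+\Phi_{Y_i}(F_i\Gamma)+\sum_ja_{ij}(\Phi_{X_{ij}}-\Phi_{Y_i})(Z_{ij}\Gamma).$$
We estimate the three terms in the norm $(\mathbb E_\Gamma\|\cdot\|^2)^{1/2}$, which is the Hilbert–Schmidt norm of a linear map of $\Gamma$.

By (11), the first term has norm at most $\sqrt\mu\|G_i\|$. The adjoint of the second is $\Gamma\mapsto F_i^T\Phi_{Y_i}(\Gamma)$, so its norm is $\sqrt{m_*}\|F_i\|$ by (2). For the third, if $X'=X+\Delta\in\mathcal M$, then
$$(\Phi_{X'}-\Phi_X)(Z\Gamma)=-\alpha_*Z\Gamma\big(P(X')-P(X)\big)-\beta_*\Delta\Gamma^TZ^TX'-\beta_*X\Gamma^TZ^T\Delta .$$
Maps of the form $\Gamma\mapsto U\Gamma V$ or $\Gamma\mapsto U\Gamma^TV$ have norm $\|U\|\|V\|$. The displayed map therefore has norm at most
$$(2\alpha_*+\beta_*+\sqrt d\,\beta_*)\|Z\|\|\Delta\|\le2\sqrt d\,\|Z\|\|\Delta\|.$$
By (12) and Cauchy–Schwarz, the third term has norm at most $4d\sqrt{\|F_i\|\|G_i\|}$.

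Let $x=(2f_2(Y))^{1/4}$ and $y=(2f_2^*)^{1/4}$. Apply Minkowski's inequality and Cauchy–Schwarz to the sum over $i$. Then (5) yields
$$\sqrt{m_*}\,x^2\le\sqrt\mu\,x^2+\sqrt{m_*}\,y^2+4d\,xy .$$
Solving this quadratic inequality gives $x\le c(d,p)^{1/4}y$. $\blacksquare$

By part 2 of Proposition 2, no such constant exists when $p<\theta(d)$. For data that are nearly consistent, the relaxation is also exact.

**Proposition 6.** *Let $p>\theta(d)$, and let $\sigma_{d+1}$ be the $(d+1)$-th smallest singular value of $L_{\rm dir}$. Suppose*
$$\sigma_{d+1}^2>\|L_{\rm dir}\|_2\sqrt{2c(d,p)f_2^*}.$$
*Then every second-order critical point $Y$ of $(P_3^p)$ is a global minimizer of rank $d$, and the matrices $R_i=Y_1Y_i^T$ solve $(P_3)$.*

*Proof:* By Proposition 5, $\|\Lambda_i\|_2\le\|L_{\rm dir}\|_2\|L_{\rm dir}Y\|<\sigma_{d+1}^2$ for all $i$. By Weyl's inequality, $S$ has at most $d$ nonpositive eigenvalues. Since $SY=0$ and $\operatorname{rank}Y\ge d$, it follows that $S\succeq0$ and $\operatorname{rank}Y=d$.

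Every $Y'\in\mathcal M^n$ satisfies $2f_2(Y')-2f_2(Y)=\langle Y',SY'\rangle\ge0$, so $Y$ is a global minimizer. All the $Y_i$ have the same row space. Hence $R_i\in O(d)$ and $Y_i=R_i^TY_1$, and the $R_i$ have cost $f_2(Y)$ in $(P_3)$. This cost is optimal, because feasible points of $(P_3)$ become feasible for $(P_3^p)$ after padding with zeros. $\blacksquare$

For consistent data on a QSC graph, $f_2^*=0$ and $\ker L_{\rm dir}$ has dimension $d$ [1, Proposition 15]. On each such graph, the hypothesis of Proposition 6 thus holds in a neighborhood of the consistent data.

## 5 Ranks below the threshold

In this section we prove part 2 of Proposition 2. We first place a node at every point of $\mathcal M$ and build a cost for which the identity map is a local minimizer. We then pass to a finite graph. The following notion survives the approximations involved.

**Definition 7.** Let $F$ be continuous on a compact metric space. A nonempty open set $\mathcal U$ is a *well* of $F$ if
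$$0<\min_{\overline{\mathcal U}}F<\min_{\partial\mathcal U}F,$$
where a minimum over the empty set is $+\infty$.

A well contains a local minimizer with positive value, and it remains a well under small uniform perturbations of $F$. When all $R_{ij}=I_d$, the minimum of $f_2$ is zero. So it suffices to construct a well of $f_2$.

For $p=d$, take two nodes and one edge. The set where $\det Y_1\ne\det Y_2$ is a well. From now on, $d<p<\theta(d)$.

### 5.1 The construction

Give $\mathcal M$ its uniform probability measure. Let $\mathcal H$ be the space of square-integrable functions on $\mathcal M$, either scalar or matrix valued. Operators on scalar functions act on matrix-valued functions entrywise.

Fix $h\in(0,\pi/2)$ and $s>0$. We define three random *stars*, each consisting of a uniformly distributed center $X\in\mathcal M$ and some leaves.

1. If $p\ge2d$, choose $H$ uniformly among the elements of $\mathcal M$ with $HX^T=0$. The two leaves are $X\cos h\pm H\sin h$.
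2. Choose a uniform unit vector $w\in\mathbb R^p$ with $Xw=0$. The $2d$ leaves are obtained by replacing one row $x_k^T$ of $X$ by $(x_k\cos h\pm w\sin h)^T$.
3. Choose a single leaf uniformly in $\{X'\in\mathcal M:\|X'-X\|<s\}$.

In the first star, the rows move together in mutually orthogonal directions. In the second, they move one at a time in a common direction. Both stars approach equality in Lemma 4 as $h\to0$. The third star serves only to penalize rapid oscillations.

For $u\in\mathcal H$, define the random variables
$$\nabla_\ell u=\frac1{2(1-\cos h)}\sum_{\text{leaves }X'}\big(u(X)-u(X')\big)\quad(\ell=1,2),\qquad \nabla_3u=u(X)-u(X'),$$
using the star with the corresponding number. For $\omega\in[0,1]$, let
$$J(u)=\omega\,\mathbb E\|\nabla_1u\|^2+(1-\omega)\,\mathbb E\|\nabla_2u\|^2+\mathbb E\|\nabla_3u\|^2 .$$
If $p<2d$, we take $\omega=0$ and omit the first star.

For each leaf $X'$, the pair $(X,X')$ has the same law as $(X',X)$. For the first two stars, this is seen by applying the reflection
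$$\begin{pmatrix}\cos h&\pm\sin h\\ \pm\sin h&-\cos h\end{pmatrix}$$
to $(X,H)$ or to $(x_k,w)$. For the third, it holds because all balls of radius $s$ have the same measure.

In particular, every leaf is uniformly distributed. Hence $J(u)=\langle u,\mathcal Cu\rangle_{\mathcal H}$ for a bounded self-adjoint operator $\mathcal C$. This operator commutes with the action $X\mapsto UXV^T$ of $O(d)\times O(p)$.

### 5.2 Analysis

#### 5.2.1 Some properties of $\mathcal C$

Let $\mathcal P_k\subset\mathcal H$ consist of the restrictions of polynomials of degree at most $k$. Write $H_k=e_kw^T$, where $e_k$ is the $k$-th coordinate vector of $\mathbb R^d$. For every polynomial $\varphi$, Taylor's formula gives the uniform limits
$$\nabla_1\varphi\to\varphi'(X)[X]-\varphi''(X)[H,H],\qquad \nabla_2\varphi\to\varphi'(X)[X]-\sum_{k=1}^d\varphi''(X)[H_k,H_k] \tag{13}$$
as $h\to0$.

**Lemma 8.** *The operator $\mathcal C$ annihilates constants. On linear functions it is multiplication by a number $\lambda\ge1$ that depends only on $s$ and tends to $1$ as $s\to0$. For fixed $\omega$ and $s$ and all sufficiently small $h$,*
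$$J(u)\ge\tfrac32\|u\|_{\mathcal H}^2\qquad\text{for all }u\perp\mathcal P_1. \tag{14}$$

*Proof:* It suffices to treat scalar functions. Define
$$D_hu(X)=\omega\,\mathbb E[\nabla_1u\mid X]+(1-\omega)\,\mathbb E[\nabla_2u\mid X],$$
and let $\mathcal Bu(X)$ be the mean of $u$ over the ball of radius $s$ about $X$. Both operators are self-adjoint, by the symmetry between center and leaf. The operator $\mathcal B$ is a contraction, and it is compact because its kernel is bounded. We have $\mathbb E|\nabla_3u|^2=2\langle u,(I-\mathcal B)u\rangle_{\mathcal H}$, so Jensen's inequality gives
$$J(u)\ge\|D_hu\|_{\mathcal H}^2+2\langle u,(I-\mathcal B)u\rangle_{\mathcal H}. \tag{15}$$

**Part 1: constant and linear functions.** The claim about constants is clear. If $\varphi$ is linear, then $\nabla_1\varphi=\nabla_2\varphi=\varphi(X)$. So the first two stars contribute
$$\langle\varphi,D_hu\rangle_{\mathcal H}=\langle D_h\varphi,u\rangle_{\mathcal H}=\langle\varphi,u\rangle_{\mathcal H}$$
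to $\langle\mathcal C\varphi,u\rangle_{\mathcal H}$. For the third star, $\mathbb E[X'\mid X]$ is fixed by the stabilizer of $X$ in $O(d)\times O(p)$. It therefore equals $b_sX$, where $b_s\le1$ and $b_s\to1$ as $s\to0$. Hence $\mathcal C\varphi=\lambda\varphi$ with $\lambda=1+2(1-b_s)$.

**Part 2: the limit of $D_h$.** Given $X$, the vector $w$ and each row of $H$ have covariance $(I_p-P(X))/(p-d)$, and distinct rows of $H$ are uncorrelated. By (13), $D_h\varphi\to D\varphi$ uniformly for every polynomial $\varphi$, where
$$D=\sum_{l,a}X_{la}\partial_{la}+\frac1{p-d}\sum_{a,b}P_{ab}(X)P_{ab}(\partial)-\frac1{p-d}\sum_{l,a}\partial_{la}^2$$
and $P_{ab}(\partial)=\sum_l\partial_{la}\partial_{lb}$. As a limit of the $D_h$, the operator $D$ is well defined and symmetric on $\bigcup_k\mathcal P_k$. It preserves each $\mathcal P_k$.

Consider the three sums on homogeneous polynomials of degree $k$ on $\mathbb R^{d\times p}$. The first equals $k$ times the identity, and the third lowers the degree. The second is positive semidefinite for the Fischer inner product $(\varphi,\psi)\mapsto(\varphi(\partial)\psi)(0)$, since $P_{ab}(\partial)$ is there the adjoint of multiplication by $P_{ab}$.

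These polynomials map onto $\mathcal P_k/\mathcal P_{k-1}$, so the eigenvalues of $D$ on this quotient are at least $k$. Polynomials are dense in $\mathcal H$. Hence $\mathcal P_1^\perp$ has an orthonormal basis of polynomial eigenfunctions of $D$, all with eigenvalues at least $2$.

**Part 3: the bound (14).** Suppose it fails along a sequence $h_k\to0$, with unit vectors $u_k\perp\mathcal P_1$. By (15), we may pass to a subsequence with weak limits $u_k\rightharpoonup u$ and $D_{h_k}u_k\rightharpoonup z$. For every polynomial $\varphi$,
$$\langle z,\varphi\rangle_{\mathcal H}=\lim_k\langle u_k,D_{h_k}\varphi\rangle_{\mathcal H}=\langle u,D\varphi\rangle_{\mathcal H}.$$
Part 2 then gives $\|z\|_{\mathcal H}\ge2\|u\|_{\mathcal H}$. Compactness of $\mathcal B$ gives $\langle u_k,\mathcal Bu_k\rangle_{\mathcal H}\to\langle u,\mathcal Bu\rangle_{\mathcal H}\le\|u\|_{\mathcal H}^2$. Taking the lower limit in (15), we obtain
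$$\tfrac32\ge4\|u\|_{\mathcal H}^2+2\big(1-\|u\|_{\mathcal H}^2\big)\ge2,$$
which is a contradiction. $\blacksquare$

#### 5.2.2 Landscape analysis

Let $Q(u)=J(u)-\lambda\|u\|_{\mathcal H}^2$. Let $\mathcal T\subset\mathcal H$ be the closed subspace of tangent fields, that is, maps $\xi$ with $\xi(X)\in T_X$ almost everywhere. The assumption $p<\theta(d)$ enters in the next lemma.

**Lemma 9.** *The parameters $\omega,s,h$ can be chosen so that $\lambda<3/2$, (14) holds, and $Q\ge0$ on $\mathcal T$, with equality only for fields*
$$\xi(X)=\Omega X+X\Omega',\qquad \Omega,\Omega'\text{ skew-symmetric}. \tag{16}$$

*Proof:* Let $\mathcal T_0\subset\mathcal T$ be spanned by the fields $\Phi^{\alpha,\beta}(\Gamma):X\mapsto\Phi_X^{\alpha,\beta}(\Gamma)$. When $d=1$, these depend on $(\alpha,\beta)$ only through $\alpha+\beta$. In that case we set $\beta=0$ and regard the forms below as forms in $\alpha$ alone.

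**Part 1: the choice of $\omega$.** For a homogeneous quadratic map $\varphi$, the limits in (13) are $2(\varphi(X)-\varphi(H))$ and $2(\varphi(X)-\sum_k\varphi(H_k))$. Hence, as $h\to0$,
$$\|\nabla_1P\|^2\to8d,\qquad\|\nabla_1K\|^2\to8d^2,$$
$$\|\nabla_2P\|^2\to4d(d+1),\qquad\|\nabla_2K\|^2\to4d(d+1).$$
On smooth fields, the third star contributes $O(s^2)$. By Lemma 3, as $(s,h)\to(0,0)$,
$$\tfrac1d\,\mathbb E_\Gamma\,Q\big(\Phi^{\alpha,\beta}(\Gamma)\big)\to q(\alpha,\beta):=\omega q_1(\alpha,\beta)+(1-\omega)q_2(\alpha,\beta), \tag{17}$$
where
$$\begin{aligned}q_1&=8(d\alpha^2+2\alpha\beta)+8d\beta^2-m(\alpha,\beta)\\&=(d+8-p)(\alpha+\beta)^2+(d-1)(8\alpha^2+6\beta^2),\\[2pt] q_2&=4(d+1)(d\alpha^2+2\alpha\beta+\beta^2)-m(\alpha,\beta)\\&=(5d+4-p)(\alpha+\beta)^2+(d-1)\big(4(d+1)\alpha^2-2\beta^2\big).\end{aligned}$$
We claim that $q$ is positive definite for an admissible $\omega$. There are three cases.

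If $d=1$, then $q=(9-p)\alpha^2$ and $p<\theta(1)=9$.

If $d\ge2$ and $p<2d$, take $\omega=0$. The inequality $2\beta^2\le3(\alpha+\beta)^2+6\alpha^2$ gives
$$q_2\ge7(\alpha+\beta)^2+(d-1)(4d-2)\alpha^2.$$

If $d\ge2$ and $p\ge2d$, restrict $q_1$ and $q_2$ to the line $\beta=1-\alpha$. Both are strictly convex in $\alpha$. By (4), both take the value $\theta(d)-p>0$ at $\alpha_*$. Their derivatives at $\alpha_*$ are
$$(d-1)(16\alpha_*-12\beta_*)<0\qquad\text{and}\qquad(d-1)\big(8(d+1)\alpha_*+4\beta_*\big)>0 .$$
Choose $\omega\in(0,1)$ so that the derivative of $q$ vanishes there. Then $q\ge\theta(d)-p$ on the whole line. Strict convexity also gives $q(1,-1)>0$, so $q$ is positive definite.

Now choose $s$, and then $h$, so small that $\lambda<3/2$, (14) holds, and the form on the left of (17) is positive definite.

**Part 2: positivity on $\mathcal T_0$.** The group $O(d)\times O(p)$ acts on fields by $\xi\mapsto(X\mapsto U\xi(U^TXV)V^T)$. This action preserves $Q$, and the maps $\Gamma\mapsto\Phi^{\alpha,\beta}(\Gamma)$ are equivariant. Every invariant bilinear form on $\mathbb R^{d\times p}$ is a multiple of the Frobenius inner product. Therefore
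$$Q\big(\Phi^{1,0}(\Gamma)+\Phi^{0,1}(\Gamma')\big)=c_{11}\|\Gamma\|^2+2c_{12}\langle\Gamma,\Gamma'\rangle+c_{22}\|\Gamma'\|^2$$
for some constants $c_{kl}$, where we take $\Gamma'=0$ if $d=1$. The left-hand side of (17) equals $p(c_{11}\alpha^2+2c_{12}\alpha\beta+c_{22}\beta^2)$. By Part 1, $Q$ is positive definite on $\mathcal T_0$.

**Part 3: the remaining tangent fields.** We first show that every equivariant linear map from $\mathbb R^{d\times p}$ to $\mathcal T$ is one of the $\Phi^{\alpha,\beta}$. Its image is finite dimensional and invariant, so it consists of continuous fields. By transitivity, the map is determined by evaluation at $X_0=[I_d,0]$.

Split $\Gamma=[\Gamma_1,\Gamma_2]$ accordingly. The stabilizer of $X_0$ acts by
$$[\Gamma_1,\Gamma_2]\mapsto[U\Gamma_1U^T,\,U\Gamma_2W^T],\qquad U\in O(d),\ W\in O(p-d).$$
Taking $U=I$ and $W=-I$ shows that an equivariant map does not mix the blocks. On the second block it is a scalar. On the first block it is a combination of $\Gamma_1$, $\Gamma_1^T$ and $\operatorname{tr}(\Gamma_1)I_d$, and tangency forces it to be a multiple of $\Gamma_1-\Gamma_1^T$. Since $\Phi^{\alpha,\beta}_{X_0}(\Gamma)=[\beta(\Gamma_1-\Gamma_1^T),(\alpha+\beta)\Gamma_2]$, the claim follows.

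Let $\Pi$ be the orthogonal projection onto $\mathcal T$. The map $\Gamma\mapsto\Pi\,\mathcal C\,\Phi^{\alpha,\beta}(\Gamma)$ is equivariant, so $\Pi\,\mathcal C\,\mathcal T_0\subset\mathcal T_0$. Decompose $\xi\in\mathcal T$ as $\xi_0+\xi_1$, with $\xi_0\in\mathcal T_0$ and $\xi_1\perp\mathcal T_0$. Then
$$Q(\xi)=Q(\xi_0)+Q(\xi_1).$$
For every constant field $\Gamma$, we have $\Pi\Gamma=\Phi^{1/2,1/2}(\Gamma)\in\mathcal T_0$. Hence $\xi_1$ is orthogonal to the constants. By Lemma 8, $Q(\xi_1)\ge0$, with equality only if $\xi_1$ is linear. Together with Part 2, this shows that $Q\ge0$ on $\mathcal T$, with equality only for linear tangent fields.

**Part 4: linear tangent fields.** Let the $k$-th row of such a field be $(\sum_lM_{kl}x_l)^T$, with $M_{kl}\in\mathbb R^{p\times p}$. The diagonal entries of the tangency condition give $\sum_l\langle x_k,M_{kl}x_l\rangle=0$. Changing the sign of one row of $X$ at a time shows that each term vanishes. So $M_{kk}$ is skew-symmetric, and $M_{kl}=\Omega_{kl}I_p$ for some scalars $\Omega_{kl}$ when $l\ne k$.

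The off-diagonal entries now give
$$\Omega_{kl}+\Omega_{lk}+\langle(M_{kk}-M_{ll})x_k,x_l\rangle=0 .$$
Another sign change shows that $\Omega_{kl}=-\Omega_{lk}$ and that the skew-symmetric matrix $M_{kk}-M_{ll}$ vanishes. Thus the field has the form (16). $\blacksquare$

Fix the parameters as in Lemma 9. Let $\iota(X)=X$, and let $\mathcal O\subset\mathcal H$ be the compact set of maps $X\mapsto UXV$ with $U\in O(d)$ and $V\in O(p)$. Note that $J(\iota)=\lambda d$.

**Lemma 10.** *There are $r,\epsilon>0$ such that every measurable $u:\mathcal M\to\mathcal M$ with $\operatorname{dist}_{\mathcal H}(u,\mathcal O)\le r$ satisfies*
$$J(u)\ge\lambda d+\epsilon\operatorname{dist}_{\mathcal H}(u,\mathcal O)^2 .$$

*Proof:* Otherwise there are maps $u_k$ at distances $r_k>0$ from $\mathcal O$, with $r_k\to0$ and $J(u_k)<\lambda d+r_k^2/k$. Since $J(UuV)=J(u)$, we may assume that $\iota$ is a point of $\mathcal O$ nearest to $u_k$. Then $v_k=(u_k-\iota)/r_k$ is a unit vector orthogonal to all fields (16).

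We have $\|u_k\|_{\mathcal H}^2=d$ and $(\mathcal C-\lambda)\iota=0$. Therefore
$$Q(v_k)=\frac{J(u_k)-\lambda d}{r_k^2}<\frac1k .$$
Pass to a subsequence with $v_k\rightharpoonup v$. The constraint $u_ku_k^T=I_d$ reads
$$v_kX^T+Xv_k^T=-r_kv_kv_k^T.$$
The right-hand side tends to zero in $L^1$, so $v\in\mathcal T$.

The projection of $v_k-v$ onto the finite-dimensional space $\mathcal P_1$ tends to zero. By Lemma 8,
$$Q(v_k)=Q(v)+Q(v_k-v)+o(1)\ge Q(v)+\big(\tfrac32-\lambda\big)\big(1-\|v\|_{\mathcal H}^2\big)+o(1).$$
Since $Q(v)\ge0$, it follows that $\|v\|_{\mathcal H}=1$ and $Q(v)=0$. By Lemma 9, $v$ has the form (16). But $v$ is orthogonal to all such fields, which is a contradiction. $\blacksquare$

It remains to realize this cost on a finite graph. One obstacle is that a point of $\mathcal M$ is the center of many stars, whereas each node contributes only one term to $f_2$. We give each star its own copies of the center, and tie the copies to the center with auxiliary nodes.

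*Proof of Proposition 2, part 2:*

**Part 1: finitely many stars.** Partition $\mathcal M$ into $n_0$ Borel cells of positive measure and diameter less than $\delta<\sin h$. The leaves of any one star then lie in distinct cells. Identify $u\in\mathcal M^{n_0}$ with the map that takes the value $u_j$ on cell $j$. On such maps, $J$ is a finite sum
$$F(u)=\sum_\tau w_\tau\Big\|\sum_{j\in\mathcal S_\tau}(u_j-u_{i_\tau})\Big\|^2,\qquad w_\tau>0 .$$
Here $i_\tau$ is the cell of the center and $\mathcal S_\tau$ is the set of cells of the leaves, so $1\le|\mathcal S_\tau|\le2d$.

Let $\mathcal U=\{u\in\mathcal M^{n_0}:\operatorname{dist}_{\mathcal H}(u,\mathcal O)<r\}$. By Lemma 10, $F\ge\lambda d>0$ on $\overline{\mathcal U}$, and $F\ge\lambda d+\epsilon r^2$ on $\partial\mathcal U$. Choosing each $u_j$ in cell $j$ gives $\|u-\iota\|_{\mathcal H}\le\delta$. As $J$ is continuous on $\mathcal H$, for small $\delta$ this point lies in $\mathcal U$ and has $F(u)<\lambda d+\epsilon r^2$. So $\mathcal U$ is a well of $F$.

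**Part 2: the graph.** Given positive integers $N_1$ and $N_2$, form a graph with three kinds of nodes.

- The *base nodes* are $1,\dots,n_0$. Each base node $j\ge2$ has one outgoing edge, to node $1$.
- For each $\tau$ there are $\lceil N_1w_\tau\rceil$ *copy nodes*, each with neighbor set $\mathcal S_\tau$.
- For each copy node $c$ of $\tau$ there are $N_2$ *tie nodes*, each with neighbor set $\{c,i_\tau\}$.

This graph is acyclic, every node reaches node $1$, and all out-degrees are at most $2d$. Set $a_{ij}=1$ and $R_{ij}=I_d$ on all edges. Denote the states of the three kinds of nodes by $u$, $v$ and $z$. The base and copy nodes contribute
$$F_1(u,v)=\sum_{j\ge2}\|u_1-u_j\|^2+\sum_\tau\sum_{c\text{ of }\tau}\Big\|\sum_{j\in\mathcal S_\tau}(u_j-v_c)\Big\|^2$$
to $2f_2$. The state of a tie node occurs only in its own term. Therefore
$$\min_z2f_2(u,v,z)=F_1(u,v)+N_2\Psi(u,v),$$
where
$$\Psi(u,v)=\sum_\tau\sum_{c\text{ of }\tau}\min_{X\in\mathcal M}\|v_c+u_{i_\tau}-2X\|^2 .$$
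The function $\Psi$ is continuous and nonnegative. Since $\mathcal M$ lies on a Euclidean sphere, $\Psi$ vanishes exactly when $v_c=u_{i_\tau}$ for every $\tau$ and every copy $c$ of $\tau$.

Let $\tilde F(u)$ be the value of $F_1$ under this substitution. As $N_1\to\infty$, the function $\tilde F/N_1$ converges uniformly to $F$. Fix $N_1$ so that $\mathcal U$ is a well of $\tilde F$. For every nonempty closed set $\mathcal K\subset\mathcal M^{n_0}$, compactness gives
$$\min_{u\in\mathcal K,\ v}\big(F_1+N_2\Psi\big)\to\min_{\mathcal K}\tilde F\qquad\text{as }N_2\to\infty.$$
Apply this to $\overline{\mathcal U}$ and $\partial\mathcal U$. For large $N_2$, the set $\{(u,v,z):u\in\mathcal U\}$ is a well of $f_2$. It contains a spurious local minimizer. $\blacksquare$

**Remark 11.** The well persists when the weights and data are perturbed slightly, and when the missing edges are added with small weights. The optimal value stays close to zero under these changes. So, below the threshold, spurious minima also occur for an open set of weights and data on a complete graph.

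## 6 Conclusion

We determined the ranks at which the relaxation of problem $(P_3)$ in [1] has no spurious local minima for any QSC graph and any consistent data. They are exactly the ranks $p\ge\theta(d)$. Strictly above this threshold, second-order critical points satisfy a graph-independent approximation bound for arbitrary orthogonal data, and they solve $(P_3)$ when the data are nearly consistent.

The counterexamples come from a compactness argument, which gives no bound on their size. Their weight matrices are not symmetric, and the threshold under the restriction $a_{ij}=a_{ji}$ may be smaller.

The results concern the cost function, and computing its gradient requires messages in both directions along an edge. They do not imply convergence of one-way projected iterations, which can have attracting non-consensus motions [15].

## References

[1] J. Thunberg, F. Bernard, J. Goncalves. Distributed methods for synchronization of orthogonal matrices over graphs. arXiv:1701.07248, 2017.

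[2] S. Burer, R. D. C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.* 95, 2003.

[3] J. Markdahl, J. Thunberg, J. Goncalves. Almost global consensus on the $n$-sphere. *IEEE Trans. Automat. Control* 63, 2018.

[4] J. Markdahl, J. Thunberg, J. Goncalves. High-dimensional Kuramoto models on Stiefel manifolds synchronize complex networks almost globally. *Automatica* 113, 2020.

[5] A. D. McRae, N. Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. *SIAM J. Optim.* 34, 2024. arXiv:2307.02941.

[6] N. Boumal, V. Voroninski, A. S. Bandeira. Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs. *Comm. Pure Appl. Math.* 73, 2020.

[7] S. Ling. Local geometry determines global landscape in low-rank factorization for synchronization. arXiv:2311.18670, 2023.

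[8] S. Ling. Improved global landscape guarantees for low-rank factorization in synchronization. arXiv:2601.20292, 2026.

[9] F. Rakoto Endor, I. Waldspurger. Benign landscape for Burer–Monteiro factorizations of MaxCut-type semidefinite programs. arXiv:2411.03103, 2024.

[10] A. D. McRae. Benign landscapes for synchronization on spheres via normalized Laplacian matrices. arXiv:2503.18801, 2025.

[11] S. Mei, T. Misiakiewicz, A. Montanari, R. I. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *Proc. COLT*, 2017.

[12] P.-F. Leung. On the stability of harmonic maps. In *Harmonic Maps*, Lecture Notes in Math. 949, Springer, 1982.

[13] E. M. Rains. Polynomial invariants of quantum codes. *IEEE Trans. Inform. Theory* 46, 2000.

[14] K. M. R. Audenaert. Subadditivity of $q$-entropies for $q>1$. *J. Math. Phys.* 48, 2007.

[15] G. Sidorenko, J. Thunberg. Attracting rotations obstruct almost-global consensus on spheres over strongly connected graphs. arXiv:2610.28341, 2026.
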